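# The Worth of a SimHash in Partially-Informed Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that masks its items with an $\ell$-bit SimHash has $2^\ell$ labels at its disposal. We ask how many labels an unrestricted mask needs in order to earn as much. Items are drawn from a log-concave distribution, buyers have weakly correlated affine valuations, and the platform posts a price for each label. We prove that $\ell^\kappa$ labels always recover a $1-e^{-\kappa}-o(1)$ fraction of the revenue of any $\ell$-bit SimHash, whatever the dimension and the number of buyers. In particular, $\ell$ labels recover a $1-1/e-o(1)$ fraction. The guarantee also holds against adaptively chosen hyperplanes. We then show that $1-e^{-\kappa}$ is the best possible constant for every $\kappa>0$, already for an ordinary SimHash on $[0,1]^d$.

## 1 Introduction

An advertising platform that wants to protect its users can replace each user's features by a short label before offering the impression for sale. The choice of this mask determines how quickly buyers can learn what a label is worth. It also determines how much they will pay once they have learned.

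Guo, Jordan and Vitercik (2022) study the first effect. Over $T$ rounds, they obtain regret $\tilde O(\sqrt{Tn})$ for an arbitrary mask with $n$ labels and stochastic prices. For an $\ell$-bit SimHash and a known item distribution in $d$ dimensions, under a log-concavity assumption, they obtain $\tilde O(\sqrt{Td\ell})$. They compare these bounds by setting $n=2^\ell$, which gives SimHash an exponential advantage.

That comparison counts the labels a SimHash can print. A seller would compare masks that earn the same amount, so we ask: **how many unrestricted labels is an $\ell$-bit SimHash worth?**

We keep their posted prices and their oracle buyer, and we let many such buyers face the same mask. For log-concave items the answer is polynomial in $\ell$, and we find the exact tradeoff between the exponent and the revenue retained.

### 1.1 Our results

Let $\rho$ be the largest eigenvalue of the correlation matrix of the buyers' values. We call the buyers *weakly correlated* if $\rho$ stays bounded as $\ell\to\infty$.

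1. We give a mask with $\lceil\rho(\rho\ell)^\kappa\rceil$ labels that earns a $1-e^{-\kappa}-o(1)$ fraction of the revenue of every mask computed from $\ell$ halfspace tests (Theorem 3.5). It names the highest-value buyer on a fixed shortlist.

2. We construct markets with $\rho=1+o(1)$ in which an $\ell$-bit SimHash earns $1-o(1)$, while no mask with $\ell^\kappa$ labels earns more than $1-e^{-\kappa}+o(1)$ (Theorem 4.3).

Neither log-concavity nor weak correlation can be dropped, as Table 1 shows.

| Item distribution | Buyers | Worst-case fraction |
|---|---|---|
| Log-concave | Weakly correlated | $1-e^{-\kappa}$ (Theorems 3.5 and 4.3) |
| Arbitrary | Weakly correlated | $0$ (Remark 4.4) |
| Gaussian | Arbitrarily correlated | $0$ (Remark 4.4) |

*Table 1: Fraction of an $\ell$-bit SimHash's revenue that $\ell^\kappa$ labels can guarantee, as $\ell\to\infty$.*

So a seller facing weakly correlated buyers can keep about 63% of the revenue with only $\ell$ labels. The general-mask regret bound of Guo et al. then reads $\tilde O(\sqrt{T\ell})$, with no dependence on $d$ and no knowledge of the distribution. Conversely, a SimHash can earn exponentially less than another mask with the same number of bits (Corollary 3.6).

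### 1.2 Related work

**Signaling with few messages.** The closest earlier work is by Dughmi, Immorlica and Roth (2013). They maximize welfare over masks with a bounded number of labels, and their objective coincides with our posted-price revenue. They observe that naming the highest bidder attains full welfare. Their Lemma 2.3, applied to the cells of a SimHash, guarantees a fraction $n/2^\ell$ with $n$ labels. Our theorem raises this to a constant at $n=\ell$ for log-concave items and weakly correlated buyers. The factor $1-1/e$ in their paper is a computational approximation ratio and is unrelated to ours. Other bounds on the number of signals appear in Emek et al. (2012), Dughmi, Kempe and Qiang (2016), and Badanidiyuru, Bhawalkar and Xu (2017). We know of no earlier result on the number of labels needed to match a hyperplane mask.

**SimHash and linear measurements.** SimHash is due to Charikar (2002), and Epasto et al. (2021) study it as a way of forming advertising cohorts. Arias-Castro, Candès and Davenport (2011) and Price and Woodruff (2012) prove limits on what adaptive linear measurements can find in sparse signals with noise. Our bound applies to each log-concave distribution separately and is measured against that distribution's own tails.

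**Log-concave measures.** We use the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul, Klartag and Lehec, 2026; see also Balasubramanian and Kasiviswanathan, 2026). Repeated bisection by hyperplanes is the localization method of Lovász and Simonovits (1993). Following the covariance along a martingale of log-concave measures is the idea of Eldan (2013), and Appendix B adapts his third-moment estimate as presented by Klartag (2023). Latała and Strzelecka (2020) estimate maxima of uncorrelated log-concave coordinates up to constant factors. Lemma 3.1 is in the same spirit.

## 2 Preliminaries

### 2.1 Setup

A *market* consists of a distribution $\mathcal P$ with a log-concave density on $\mathbb R^d$ and finitely many nonconstant affine valuations $v_1,\dots,v_k$ with $\mathbb E v_i\ge0$. This includes nonnegative valuations and centered ones. We write $\sigma_i^2$ for the variance of $v_i(x)$, and $\rho\ge1$ for the largest eigenvalue of the correlation matrix of $(v_i(x))_{i\le k}$.

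A *mask* is a measurable map $h$ from $\mathbb R^d$ to a finite set of labels. An $\ell$-bit *SimHash* is a mask $h(x)=(\operatorname{sgn}(w_j\cdot x))_{j\le\ell}$. More generally, a *hyperplane mask of depth $\ell$* is any function of the leaf reached in a binary decision tree of depth at most $\ell$ whose tests are affine halfspaces.

> **Model 1: One sale**
> 1. The seller commits to a mask $h$ and a nonnegative price for each label.
> 2. An item $x\sim\mathcal P$ arrives, and its label and price $p$ are announced.
> 3. Buyer $i$ accepts if $\mathbb E[v_i\mid h]\ge p$.
> 4. The seller collects $p$ if some buyer accepts.

Step 3 is the oracle strategy of Guo et al., with ties broken toward buying.

**Example 2.1 (Advertising cohorts).** The vector $x$ describes a user's interests, and each advertiser has a linear score. The platform computes a SimHash and merges rare labels into cohorts. The result is a hyperplane mask of depth $\ell$.

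### 2.2 Revenue and the optimal mask

The best price for a label is the highest conditional value, if that value is positive.

**Definition 2.2.** The revenue of $h$ is $\operatorname{Rev}(h)=\mathbb E\max_i(\mathbb E[v_i\mid h])_+$. We write $\operatorname{OPT}(n)$ for its supremum over masks with at most $n$ labels. For a set $S$ of buyers, let $W(S)=\mathbb E\max_{i\in S}(v_i)_+$.

The next proposition, proved in Appendix A, does not need log-concavity.

**Proposition 2.3.** *The mask that names the highest-value buyer in $S$, or says "none" if no value in $S$ is positive, earns at least $W(S)$. Moreover, $\operatorname{OPT}(n)\le\max_{|S|\le n}W(S)$.*

### 2.3 Facts about log-concave distributions

Log-concavity is preserved by affine images, convolution, and conditioning on convex sets (Prékopa, 1973). We use two further results. Throughout, $\|\cdot\|$ is the operator norm.

**(F1)** A real log-concave variable with variance $\sigma^2$ has density at most $1/\sigma$, and it exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

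**(F2)** There is a universal constant $C_0$ such that $\operatorname{Var}g\le C_0\|A\|\,\mathbb E|\nabla g|^2$ for every log-concave distribution with covariance $A$ and every locally Lipschitz $g$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1).

For a real log-concave $\xi$, the function $\pi(a)=\mathbb E(\xi-a)_+$ is a convolution of log-concave functions, so it is log-concave. Its derivative is $-\Pr[\xi>a]$. Hence, if $a<b\le t$, $\pi(b)>0$ and $\Delta=\ln(\pi(a)/\pi(b))$, then

$$\Pr[\xi>a]\le\frac{\pi(a)\Delta}{b-a},\qquad \pi(t)\le\pi(b)\exp\Big(-\Delta\,\frac{t-b}{b-a}\Big).\tag{1}$$

Write $\pi_i(a)=\mathbb E(v_i-a)_+$. By (F1), $\Pr[v_i>a]\ge1/e-a/\sigma_i$ for $a\ge0$. Integrating over $[0,\sigma_i/e]$ gives

$$\sigma_i\le15\,\pi_i(0).\tag{2}$$

Hyperplane masks and affine valuations are preserved by affine changes of coordinates. In Section 3 we therefore take $\mathcal P$ to have mean zero and identity covariance. Then $|\sum_i\alpha_i\nabla v_i|^2\le\rho\sum_i\alpha_i^2\sigma_i^2$ for all real $\alpha_i$. If $K$ is a convex set of positive mass and $A=\operatorname{Cov}(x\mid K)$, then (F2) gives

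$$\operatorname{Var}\Big(\sum_i\alpha_i(v_i-a_i)_+\,\Big|\,K\Big)\le C_0\rho\|A\|\sum_i\alpha_i^2\sigma_i^2\Pr[v_i>a_i\mid K].\tag{3}$$

## 3 Replacing a SimHash by a Shortlist

Algorithm 1 scores each buyer by the upper tail of that buyer's value and keeps the top scorers. It does not look at the SimHash it competes with.

> **Algorithm 1: Shortlist mask**
> 1. **Input:** a market, a depth $\ell$, and an exponent $\kappa>0$.
> 2. Set $L=\ln(\rho\ell)$, $n=\lceil\rho e^{\kappa L}\rceil$, and $\Lambda=\kappa L-\sqrt L$.
> 3. Let the score $q_i$ be the unique positive solution of $\pi_i(q)=qe^{-\Lambda}$.
> 4. Let $S$ contain the $n-1$ buyers with the highest scores, or all buyers if there are fewer.
> 5. Label each item by its highest-value buyer in $S$, or by "none" if no value in $S$ is positive.

The reason this works is that conditioning on halfspaces preserves log-concavity. Suppose a buyer's tail has barely changed at two nearby levels. By (1), the whole tail beyond those levels is still small. To discover that a buyer's value is very high, a hyperplane mask must therefore first change that buyer's tail at lower levels, and it can do so for only a limited number of buyers.

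**Revenue analysis.** If $S$ contains every buyer, then $W(S)$ bounds the revenue of every mask and there is nothing to prove. Otherwise $|S|=n-1$. Rescale the values so that the lowest score in $S$ is $1$. Then

$$\pi_i(1)\ge e^{-\Lambda}\quad(i\in S),\qquad \pi_i(1)\le e^{-\Lambda}\quad(i\notin S).\tag{4}$$

Fix a constant $c>1/(1-e^{-\kappa})$, so that $\ln\frac c{c-1}<\kappa$. Put

$$M=\max_{i\in S}(v_i)_+,\qquad J=\lceil\sqrt L\rceil,\qquad t=c+1/J,\qquad B=L+L^{2/3}.$$

In this section $L$ is large, and asymptotic notation depends only on $\kappa$ and $c$. We first show that the shortlist reliably reaches level $1$.

**Lemma 3.1.** *$W(S)\ge(1-o(1))\,\mathbb E\max(M,1)$.*

*Proof.* If $W(S)\ge L$, this follows from $\mathbb E\max(M,1)\le W(S)+1$. Otherwise (2) gives $\sigma_i\le15L$ for all $i\in S$. Let $a=1-1/L$ and $\Delta_i=\ln(\pi_i(a)/\pi_i(1))$. By (1) and (4),

$$\frac{\Pr[v_i>a]}{\pi_i(a)^2}\le\frac{L\Delta_ie^{-\Delta_i}}{\pi_i(1)}\le Le^{\Lambda}.$$

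The sum $\sum_{i\in S}(v_i-a)_+/\pi_i(a)$ has mean $n-1$ and vanishes when $M\le a$. By (3) and Chebyshev's inequality,

$$\Pr[M\le a]\le\frac{225\,C_0\,\rho L^3e^\Lambda}{n-1}=O(L^3e^{-\sqrt L}).$$

Hence $\mathbb E\max(M,1)-W(S)=\mathbb E(1-M)_+=o(1)$. This suffices because $\mathbb E\max(M,1)\ge1$. ∎

Next we show that every buyer outside the shortlist has a tail that falls steeply somewhere in $[0,1]$. The constant $1-e^{-\kappa}$ comes from this lemma.

**Lemma 3.2.** *Let $i\notin S$ and $\pi_i(t)>0$. There is $b_i\in\{1/J,2/J,\dots,1\}$ such that, with*

$$a_i=b_i-1/J,\qquad\Delta_i=\ln\frac{\pi_i(a_i)}{\pi_i(b_i)},\qquad r_i=J(t-b_i),$$

*we have $r_i\Delta_i\ge B$.*

*Proof.* Suppose all $J$ intervals fail. Adding their values of $\Delta_i$ gives

$$\ln\frac{\pi_i(0)}{\pi_i(1)}<\sum_{j=0}^{J-1}\frac B{J(c-j/J)}\le B\int_0^1\frac{du}{c-u}=B\ln\frac c{c-1}.$$

On the first interval $r_i=cJ$, so $J\Delta_i<B$. By (F1) and (1), $1/e\le\Pr[v_i>0]\le B\pi_i(0)$. Therefore

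$$\ln\frac1{\pi_i(1)}<B\ln\frac c{c-1}+\ln(eB)<\Lambda$$

for large $L$. This contradicts (4). ∎

To limit how many buyers a mask can affect, we replace its tests by well-behaved cuts. A *bisection process* starts from $K_0=\mathbb R^d$. At step $s$, depending only on the past, it either stops or cuts $K_s$ by a hyperplane into two halves of equal mass. The half containing $x$ becomes $K_{s+1}$. Let $\tau$ be the stopping time, and set $K_s=K_\tau$ for $s>\tau$. Let $\mathcal F_s$ be the information after $s$ steps, and let $A_s=\operatorname{Cov}(x\mid\mathcal F_s)$.

**Lemma 3.3.** *For every hyperplane mask $h$ of depth $\ell$, there is a bisection process with $\tau<\infty$ almost surely such that $h$ is almost surely constant on $K_\tau$ and*

$$\mathbb E\sum_{s<\tau}\|A_s\|=O(\ell).$$

The proof is in Appendix B. We can now bound what the mask earns from buyers outside the shortlist.

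**Lemma 3.4.** *For every hyperplane mask $h$ of depth $\ell$,*

$$\mathbb E\max_{i\notin S}\big(\mathbb E[v_i\mid h]-t\big)_+=o(1).$$

*Proof.* Buyers with $\pi_i(t)=0$ contribute nothing. In this proof, $i$ ranges over the other buyers outside $S$. By (4) and (2), they satisfy $\pi_i(0)\le1+\pi_i(1)\le2$ and $\sigma_i\le30$. With the notation of Lemma 3.2, define the weights

$$\omega_i=\pi_i(b_i)e^{-2\Delta_i}/J\le2.$$

Run the process of Lemma 3.3 and consider the martingales

$$Z_{i,u}(s)=\frac{\mathbb E[(v_i-u)_+\mid\mathcal F_s]}{\pi_i(u)},\qquad u\in\{a_i,b_i\}.$$

Both start at $1$. Let $\tau_i\ge1$ be the first step at which either leaves $[1/2,2]$, with $\tau_i=\infty$ if there is none.

Suppose $s<\tau_i$. The conditional law of $v_i$ is log-concave, and its logarithmic drop between $a_i$ and $b_i$ is within $\ln4$ of $\Delta_i$. The first inequality in (1) gives $\Pr[v_i>a_i\mid\mathcal F_s]\le2J\pi_i(a_i)(\Delta_i+2)$. Since $\Delta_i+2\le2e^{\Delta_i}$,

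$$\omega_i\Pr[v_i>a_i\mid\mathcal F_s]\le4\pi_i(b_i)^2.\tag{5}$$

The second inequality in (1) gives

$$\mathbb E[(v_i-t)_+\mid\mathcal F_s]\le2\pi_i(b_i)4^{r_i}e^{-r_i\Delta_i}=\omega_i\cdot2J\,4^{r_i}e^{-(r_i-2)\Delta_i}\le\eta\,\omega_i,\tag{6}$$

where $\eta=e^{-B+O(\sqrt L)}$ does not depend on $i$. The last step uses $(c-1)J\le r_i\le cJ$ and $(r_i-2)\Delta_i\ge(1-2/r_i)B$.

**Claim.** $\sum_i\omega_i\Pr[\tau_i<\infty]=O(\rho\ell)$.

*Proof of the claim.* Take either $u_i=a_i$ for all $i$ or $u_i=b_i$ for all $i$. Condition on $\mathcal F_s$ with $s<\tau$, and consider the vector

$$\Big(\sqrt{\omega_i}\,\big(Z_{i,u_i}(s+1)-Z_{i,u_i}(s)\big)\Big)_{i:\ \tau_i>s}.$$

The cut has two equally likely outcomes, so this vector equals $\pm V_s$ for some $\mathcal F_s$-measurable $V_s$. If $V_s\ne0$, put $\alpha=V_s/|V_s|$ and

$$g=\sum_{i:\ \tau_i>s}\alpha_i\sqrt{\omega_i}\,\frac{(v_i-u_i)_+}{\pi_i(u_i)}.$$

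The conditional mean of $g$ moves by $\pm|V_s|$ at this step, so $|V_s|^2\le\operatorname{Var}(g\mid\mathcal F_s)$. We have $u_i\ge a_i$ and $\pi_i(u_i)\ge\pi_i(b_i)$. Thus (3) and (5) give $|V_s|^2\le3600\,C_0\rho\|A_s\|$.

By orthogonality of martingale increments and Lemma 3.3, for every $N$,

$$\sum_i\omega_i\,\mathbb E\big(Z_{i,u_i}(N\wedge\tau_i)-1\big)^2=O(\rho\ell).$$

Add the bounds for the two choices of $(u_i)$. If $\tau_i\le N$, one of buyer $i$'s two squares exceeds $1/4$. Letting $N\to\infty$ proves the claim.

A bisection can at most double the conditional mean of a nonnegative variable. Applying (6) at step $\tau_i-1$ therefore gives

$$\mathbb E\big[(v_i-t)_+\mathbf 1\{\tau_i<\infty\}\big]\le2\eta\,\omega_i\Pr[\tau_i<\infty].$$

If $\tau_i=\infty$, then (6) holds at step $\tau$. Both $h$ and the events $\{\tau_i<\infty\}$ are determined by $\mathcal F_\tau$. By Jensen's inequality,

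$$\mathbb E\max_i\big(\mathbb E[v_i\mid h]-t\big)_+\le\mathbb E\max_i\mathbb E[(v_i-t)_+\mid\mathcal F_\tau]\le2\eta+2\eta\sum_i\omega_i\Pr[\tau_i<\infty].$$

By the claim, this is $O(\eta e^L)=e^{-L^{2/3}+O(\sqrt L)}=o(1)$. ∎

Combining Lemmas 3.1 and 3.4 gives the guarantee.

**Theorem 3.5.** *For all $\kappa,\varepsilon>0$ there is $\ell_0$ with the following property. In every market and for every $\ell\ge\ell_0$, Algorithm 1 uses at most $\lceil\rho(\rho\ell)^\kappa\rceil$ labels and earns at least*

$$(1-e^{-\kappa}-\varepsilon)\operatorname{Rev}(h)$$

*for every hyperplane mask $h$ of depth $\ell$.*

*Proof.* Pointwise,

$$\max_i(\mathbb E[v_i\mid h])_+\le\max(\mathbb E[M\mid h],t)+\max_{i\notin S}(\mathbb E[v_i\mid h]-t)_+.$$

Take expectations, and use Jensen's inequality and $t\ge1$. Lemmas 3.4 and 3.1 give

$$\operatorname{Rev}(h)\le t\,\mathbb E\max(M,1)+o(1)\le(c+o(1))\,W(S).$$

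Algorithm 1 earns at least $W(S)$ by Proposition 2.3. Finally, $L\ge\ln\ell$, and $c$ may be taken arbitrarily close to $1/(1-e^{-\kappa})$. ∎

For bounded $\rho$, applying the theorem with a slightly smaller exponent gives

$$\operatorname{OPT}(\lceil\ell^\kappa\rceil)\ge(1-e^{-\kappa}-o(1))\operatorname{Rev}(h).$$

Small values of $\kappa$ are also informative.

**Corollary 3.6.** *Let $x$ have $2^\ell$ independent standard exponential coordinates, and let $v_i(x)=x_i$. Some $\ell$-bit mask earns at least $\ell\ln2$. Every $\ell$-bit SimHash earns at most $(1+o(1))\ln\ell$.*

*Proof.* The expected maximum of $n$ coordinates lies in $[\ln n,1+\ln n]$. Naming the largest coordinate proves the first statement. By Proposition 2.3 and Theorem 3.5, a SimHash earns at most $(\frac{\kappa}{1-e^{-\kappa}}+o(1))\ln\ell$ for each fixed $\kappa$. Now let $\kappa\to0$. ∎

**Remark 3.7.** The error terms depend polynomially on $C_0$. If $d$ is at most quasi-polynomial in $\ell$, the earlier bound $C_0=O(\ln d)$ of Klartag (2023) can therefore replace (F2).

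## 4 A Matching Market

We next show that the constant $1-e^{-\kappa}$ cannot be improved. Lemma 3.2 is tight for tails of the form $\Pr[v_i>a]\approx(1-a)^L$ with $L\approx\ln\ell$. For such tails, $\ell^\kappa$ labels reach only the level $1-e^{-\kappa}$. We need a log-concave distribution with these tails in which $\ell$ fixed hyperplanes find a buyer of value close to $1$.

We build a gadget that does this with probability $e^{-L-o(L)}$ using $e^{o(L)}$ bits, and then take independent copies. Each buyer's address is a string of digits, and the gadget has one feature for each position and digit. As in a Bloom filter (Bloom, 1970), a buyer is reported when all the features of its address are small.

### 4.1 The gadget

Fix $\kappa>0$ and let $L\to\infty$. Set

$$D=\lceil L^{1/4}\rceil,\qquad m=\lceil e^{(\kappa+1)L/D}\rceil,\qquad N=m^D,\qquad\beta=\sqrt L,$$

$$\delta=(Lm)^{-1/\beta},\qquad\delta'=\frac{\delta}{DL},\qquad\Theta=2Le^\beta,\qquad\gamma=L^{-3}\Theta^{-D}.$$

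Then $N\ge e^{(\kappa+1)L}$, and

$$Dm,\quad e^{D\beta},\quad1/\gamma,\quad(4/\delta')^D\quad\text{are all at most }e^{O(L^{3/4})}.\tag{7}$$

Buyers are indexed by $i=(i_1,\dots,i_D)\in[m]^D$. The variables are $z\in(0,1]^N$ and $y\in(0,1]^{D\times m}$, and buyer $i$ has value $1-z_i$. Let $\mathcal Q_0$ be the product law with density proportional to $\prod_iz_i^L\prod_{j,b}y_{j,b}^\beta$.

For $\bar w>0$, let $T_{\bar w}(w)=\ln\bar w+w/\bar w-1$ be the tangent to the logarithm at $\bar w$. Thus $T_{\bar w}(w)\ge\ln w$. Put $\ln_\zeta w=T_{\max(w,\zeta)}(w)$. This function of $w$ is concave and lies between $\ln\max(w,\zeta)-1$ and $\ln\max(w,\zeta)$.

Call a positive vector $(\bar z,\bar y)$ an *anchor* if

$$\bar z_i^{\,L}\prod_{j=1}^D\bar y_{j,i_j}^{\,\beta}\ge\gamma/N\qquad\text{for every }i.$$

Define

$$\Phi(z,y)=\inf_{\text{anchors}}\Big[L\sum_iT_{\bar z_i}(z_i)+\beta\sum_{j,b}T_{\bar y_{j,b}}(y_{j,b})\Big].$$

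As an infimum of affine functions, $\Phi$ is concave. It is at least $L\sum\ln z_i+\beta\sum\ln y_{j,b}$. Let $\Omega$ be the set of points of the cube that satisfy

$$z_i\le\frac1\delta\sum_{j=1}^Dy_{j,i_j}\quad\text{for every }i,\tag{8}$$

$$\frac1m\sum_{b=1}^m\exp(-\beta\ln_\delta y_{j,b})\le\Theta\quad\text{for every }j.\tag{9}$$

These constraints are convex. The gadget is the log-concave law $\mathcal Q$ with density proportional to

$$f=(L+1)^N(\beta+1)^{Dm}\,e^\Phi\,\mathbf 1_\Omega.$$

We first check that its values behave like those of $\mathcal Q_0$.

**Lemma 4.1.** *We have $\int f=1+o(1)$. Under $\mathcal Q$, the correlation matrix of $z$ has largest eigenvalue $1+o(1)$, and $\Pr[z_i\le s]\le2(s^L+1/N)$ for all $i$ and all $s\in[0,1]$.*

*Proof.* Let $G$ be the event that every $y_{j,b}$ is at least $\delta$ and that $\frac1m\sum_by_{j,b}^{-\beta}\le L$ for every $j$. Under $\mathcal Q_0$ we have $\Pr[y_{j,b}<\delta]\le1/(Lm)$ and $\mathbb Ey_{j,b}^{-\beta}=\beta+1$. A union bound and Markov's inequality give $\mathcal Q_0(G)\ge1-D(\beta+2)/L=1-o(1)$.

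On $G$, both (8) and (9) hold for every $z$, so $f$ is at least the density of $\mathcal Q_0$. Hence $\int f\ge1-o(1)$.

For the upper bound, let $\nu_{a,\zeta}$ be the measure on $(0,1]$ with density $(a+1)\exp(a\ln_\zeta w)$, where $a\ge1$ and $0<\zeta\le1$. It is the probability law with density $(a+1)w^a$, plus a nonnegative measure of mass at most

$$(a+1)\int_0^\zeta\zeta^ae^{a(w/\zeta-1)}\,dw-\zeta^{a+1}\le\zeta^{a+1}/a\le\zeta^a.\tag{10}$$

Given $y$ satisfying (9), put

$$\bar y_{j,b}=\max(y_{j,b},\delta),\qquad p_i=\frac\gamma N\prod_j\bar y_{j,i_j}^{-\beta},\qquad\zeta_i=p_i^{1/L}.$$

Then

$$\sum_ip_i=\gamma\prod_j\Big(\frac1m\sum_b\bar y_{j,b}^{-\beta}\Big)\le\gamma\Theta^D=L^{-3}.\tag{11}$$

Taking $\bar z_i=\max(z_i,\zeta_i)$ gives an anchor. Therefore

$$\Phi(z,y)\le L\sum_i\ln_{\zeta_i}z_i+\beta\sum_{j,b}\ln_\delta y_{j,b}.$$

Define a law $\mathcal Q_1$ as follows. Draw $y$ from $\nu_{\beta,\delta}^{\otimes Dm}$, restricted to (9) and normalized. Then draw the $z_i$ independently from the normalized measures $\nu_{L,\zeta_i}$. By (10) and (11), $f$ is at most $e^{D/L+L^{-3}}$ times the density of $\mathcal Q_1$. So $\int f=1+o(1)$, and $\mathcal Q\le(1+o(1))\mathcal Q_1$ as measures.

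The law $\mathcal Q_1$ is invariant under relabeling the digits in each position. All the $p_i$ therefore have the same mean, which is at most $1/N$ by (11). By (10), $\mathcal Q_1[z_i\le s]\le s^L+1/N$. This proves the tail bound.

Let $\mu$ and $\sigma^2=(1+o(1))L^{-2}$ be the mean and variance of $z_i$ under $\mathcal Q_0$. Under $\mathcal Q_1$ and given $y$, the $z_i$ are independent, and each is within total variation distance $p_i$ of its law under $\mathcal Q_0$. So, for every unit vector $\alpha$,

$$\mathbb E_{\mathcal Q_1}\Big[\Big(\sum_i\alpha_i(z_i-\mu)\Big)^2\,\Big|\,y\Big]\le\sigma^2+\max_ip_i+\Big(\sum_ip_i\Big)^2=(1+o(1))\sigma^2.$$

Thus $\|\operatorname{Cov}_{\mathcal Q}(z)\|\le(1+o(1))\sigma^2$. Since $G$ depends only on $y$, the law of $z$ under $\mathcal Q$ is at least $1-o(1)$ times its law under $\mathcal Q_0$. Each $z_i$ therefore has variance at least $(1-o(1))\sigma^2$, and the correlation bound follows. ∎

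We say that the gadget *points to* $i$ if $y_{j,i_j}\le\delta'/2$ for every $j$.

**Lemma 4.2.** *Under $\mathcal Q$, the gadget points to some buyer with probability at least $e^{-L-O(L^{3/4})}$.*

*Proof.* Let $E_i$ be the event that

- $z_i\le1/(4L)$, and $y_{j,i_j}\in[\delta'/4,\delta'/2]$ for every $j$;
- every other entry of $y$ is at least $\delta$, and $\frac1m\sum_{b\ne i_j}y_{j,b}^{-\beta}\le L$ for every $j$.

These events are disjoint, and the gadget points to $i$ on $E_i$.

We check that $E_i\subseteq\Omega$. Constraint (8) holds for $i$ because $D\delta'/(4\delta)=1/(4L)$. It holds for any other buyer because that buyer's address contains an entry that is at least $\delta$. The left side of (9) is at most $L+e^\beta\delta^{-\beta}/m\le\Theta$.

Since $T_{\bar w}(w)\ge\ln\bar w-1$, every anchor satisfies

$$L\,T_{\bar z_i}(z_i)+\beta\sum_jT_{\bar y_{j,i_j}}(y_{j,i_j})\ge\ln(\gamma/N)-L-D\beta.$$

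Bound all other tangents in $\Phi$ from below by logarithms. The conditions on the other coordinates are implied by $G$, so they have probability $1-o(1)$ under $\mathcal Q_0$. Hence

$$\int_{E_i}f\ge(1-o(1))\,\frac\gamma N\,e^{-L-D\beta}\cdot\frac1{4L}\Big(\frac{\delta'}4\Big)^D.$$

Sum over the $N$ buyers, and apply (7) and Lemma 4.1. ∎

### 4.2 Revenue

**Theorem 4.3.** *Fix $\kappa>0$. For every sufficiently large $\ell$, there is a log-concave market on $[0,1]^d$, whose valuations are coordinates of the item, such that:*

1. *$\rho=1+o(1)$;*
2. *some $\ell$-bit SimHash earns $1-o(1)$;*
3. *$\operatorname{OPT}(\lceil\ell^\kappa\rceil)\le1-e^{-\kappa}+o(1)$.*

*Proof.* Put $L=\ln\ell-(\ln\ell)^{4/5}$. An item consists of $R=\lfloor\ell/(Dm)\rfloor$ independent copies of $(\mathbf 1-z,y)$ with $(z,y)\sim\mathcal Q$, and one more independent coordinate $x_0$, uniform on $[1/2,1]$. Each copy has its own $N$ buyers. The distribution is log-concave, and Lemma 4.1 gives statement 1.

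Use the bits $\operatorname{sgn}(\delta'x_0-y_{j,b})$ for all copies and all $(j,b)$, repeating a bit if needed to reach length $\ell$. Suppose that the $D$ bits of buyer $i$'s address are positive in its copy. Then $y_{j,i_j}\le\delta'$ for every $j$, so (8) forces $z_i\le1/L$. Any such label therefore sells at price $1-1/L$.

These bits are almost surely positive when the copy points to $i$. By Lemma 4.2 and (7), the probability that no copy points to a buyer is at most

$$\exp\big(-Re^{-L-O(L^{3/4})}\big)=o(1).$$

This proves statement 2.

Finally, let $n=\lceil\ell^\kappa\rceil=e^{\kappa L+o(L)}$ and fix $0<s<e^{-\kappa}$. By Lemma 4.1 and a union bound, every set $S$ of at most $n$ buyers satisfies

$$W(S)\le1-s+2n(s^L+1/N)=1-s+o(1).$$

Proposition 2.3 gives statement 3, since $s$ may be arbitrarily close to $e^{-\kappa}$. ∎

**Remark 4.4.** Without either of our two assumptions, exponentially many labels may be needed to retain a constant fraction.

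- Let $x$ be uniform on the $2^\ell$ standard basis vectors of $\mathbb R^{2^\ell}$, with $v_i(x)=x_i$. Then $\rho\le2$. A SimHash can spell out the index of $x$ in binary and earn $1$, whereas $\operatorname{OPT}(n)\le n/2^\ell$.
- Let $x$ be standard Gaussian in $\mathbb R^\ell$, with one buyer $v_\theta(x)=\theta\cdot x$ for each $\theta\in\{\pm1\}^\ell$. The coordinate signs earn $\ell\sqrt{2/\pi}$. Proposition 2.3 and the Gaussian maximal inequality give $\operatorname{OPT}(n)\le\sqrt{2\ell\ln(n+1)}$.

## 5 Conclusion

For log-concave items and weakly correlated affine buyers, we determined how many labels an $\ell$-bit SimHash is worth. For fixed $\varepsilon\in(0,1)$, keeping a $1-\varepsilon$ fraction of its revenue takes $\ell^{\ln(1/\varepsilon)+o(1)}$ labels in the worst case. Allowing adaptive hyperplanes does not change this exponent.

Several questions remain. Our bounds are asymptotic, and we have not optimized them for the small values of $\ell$ used in practice. We do not know the exact tradeoff when $\rho$ grows polynomially in $\ell$. It would also be useful to find the corresponding tradeoff for second-price auctions, where a label must identify two buyers with high values.

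## A Proofs for Section 2

*Proof of Proposition 2.3.* On the label that names buyer $i$, charge that buyer's conditional value. This earns $\sum_{i\in S}\mathbb E[v_i\mathbf 1\{h=i\}]=W(S)$.

Now let $h$ have at most $n$ labels. For each label, choose a buyer with the highest conditional value, and let $S$ be the set of chosen buyers. Then $|S|\le n$, and Jensen's inequality gives $\operatorname{Rev}(h)=\mathbb E\max_{i\in S}(\mathbb E[v_i\mid h])_+\le W(S)$. ∎

## B Proofs for Section 3

We begin with the effect of one bisection on the covariance. Let $C_1=49+192C_0$.

**Claim B.1.** *At every cut of a bisection process,*

$$\ln\det A_s-\mathbb E[\ln\det A_{s+1}\mid\mathcal F_s]\le C_1.$$

*Proof.* The left side is affine invariant, so we may assume that the law of $x$ on $K_s$ has mean zero and identity covariance. Let $\chi=\pm1$ indicate the side of the cut. Put $u=\mathbb E[\chi x]$ and $H=\mathbb E[\chi xx^\top]$. The covariances of the two halves are $A_\pm=I\pm H-uu^\top$.

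Cauchy–Schwarz gives $|u|\le1$. Together with (F2), it also gives

$$\|H\|_F^2=\operatorname{Cov}(\chi,x^\top Hx)\le\sqrt{4C_0}\,\|H\|_F,$$

where $\|\cdot\|_F$ is the Frobenius norm. So $\|H\|_F^2\le4C_0$.

By (F1), the marginal of either half in any unit direction has density at most $2$. Its variance is therefore at least $1/48$, and so every eigenvalue $\lambda$ of $A_\pm$ is at least $1/48$. For such $\lambda$,

$$-\ln\lambda\le1/\lambda-1\le(1-\lambda)+48(1-\lambda)^2.$$

Summing over eigenvalues and averaging over the two halves gives

$$-\tfrac12(\ln\det A_++\ln\det A_-)\le|u|^2+48\big(\|H\|_F^2+|u|^4\big)\le C_1.\qquad∎$$

*Proof of Lemma 3.3.* Call a test *settled* on $K_s$ if its outcome is almost surely constant there. At step $s$, follow settled tests down from the root of the decision tree, and stop the process if this walk reaches a leaf. Otherwise make one of two cuts.

- If $\|A_s\|>32C_1$, bisect $K_s$ perpendicular to a top eigenvector of $A_s$. This is a *repair cut*.
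- If $\|A_s\|\le32C_1$, bisect $K_s$ parallel to the first unsettled test. This is a *query cut*.

In a query cut, at least one half lies entirely on one side of the test. The walk therefore advances with conditional probability at least $1/2$. It never retreats and advances at most $\ell$ times, so the expected number of query cuts is at most $2\ell$.

Fix $N$, and let $U_N$ be the expected sum of $\|A_s\|$ over the repair cuts among the first $N$ steps. It is finite because these steps involve finitely many cells. The expected number of these repair cuts is at most $U_N/(32C_1)$.

Let $\mu_s=\mathbb E[x\mid\mathcal F_s]$. At a repair cut, $\mu_s$ moves along the chosen eigenvector by the mean absolute deviation of that marginal from its median. By the density bound in (F1), this is at least $\|A_s\|^{1/2}/4$. Orthogonality of martingale increments gives

$$\mathbb E|\mu_N|^2\ge U_N/16.$$

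On the other hand, the law of total variance, the inequality $1-\lambda\le-\ln\lambda$, and Claim B.1 give

$$\mathbb E|\mu_N|^2=\mathbb E\operatorname{tr}(I-A_N)\le-\mathbb E\ln\det A_N\le C_1\Big(2\ell+\frac{U_N}{32C_1}\Big).$$

Hence $U_N\le64C_1\ell$ for every $N$. The expected total number of cuts is then at most $4\ell$, so $\tau<\infty$ almost surely. At time $\tau$ the leaf is determined, and so is $h$. Query cuts contribute at most $32C_1\cdot2\ell$ to the expected sum of norms. Therefore

$$\mathbb E\sum_{s<\tau}\|A_s\|\le128\,C_1\ell.\qquad∎$$
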